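# Bundled Link Adaptation: Minimax Regret under Fixed ACK/NACK Report Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order link adaptation (SOLA) attains $O(d\log T)$ throughput regret when every transport block has its own ACK/NACK. Receivers often compress the outcomes of $B$ blocks into one report, such as their logical AND. We determine how far the logarithmic guarantee extends to such feedback. We assume a linear channel model with adversarial contexts, independent noise with a known strictly log-concave density, interior optimal rates, and a long horizon. The report rule is fixed, may be randomized, and sees only the $B$ outcomes.

Every such rule has logarithmic, $\Theta(\sqrt{dT\log T})$, or linear minimax regret, and an explicit test decides which. AND bundling of two or more blocks is in the middle class. Logarithmic regret is attainable with $K$ report symbols if and only if $K\ge B+1$. For $B+1\le K\le 2^B$, the best rule has regret
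$$\Theta\!\left(\frac{B}{\log(2K/B)}\,d\log T\right),$$
with constants independent of $B$, $K$ and $d$.

## 1 Introduction

A cellular scheduler learns which rates a channel supports by watching which transmissions fail. The SOLA paper (Anonymous, 2027) models the decodable capacity as a linear function of a context plus known noise. It proves that greedy rate selection with an Online Newton update has $O(d\log T)$ throughput regret. No exploration is needed, because the acknowledgement of a block sent at its best rate is informative about that block's channel.

The argument requires one acknowledgement per block. Uplink control capacity is scarce, and both LTE and NR allow several acknowledgements to be replaced by their AND (3GPP TS 36.213; TS 38.213). Compression changes the problem in two ways.

**Errors can cancel.** Suppose the scheduler overestimates one block and underestimates another. The probability that both decode can be unchanged to first order, although throughput is lost on each. Detecting this error requires deliberately suboptimal rates.

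**Reports need addresses.** The receiver can avoid cancellation by saying which block it is describing. This uses about $\log_2B$ bits, and one might hope that a cleverer code would make the same bits carry information about the channel. We show that, in the worst case over operating points, it cannot.

**This paper.** We keep SOLA's objective and treat the report rule as an arbitrary fixed channel from $B$ outcomes to $K$ symbols. The lower bounds hold for all schedulers. The upper bounds use a second-order update similar to SOLA's.

**Summary of Contributions.** Under Assumptions 1 and 2 below, for $d\ge2$ and sufficiently large $T\ge d^4$, we prove the following.

1. **Classification.** Every fixed rule has logarithmic, $\Theta(\sqrt{dT\log T})$, or linear regret, with constants depending on the rule (Theorem 1).
2. **Optimal compression.** Logarithmic regret needs $B+1$ symbols. From there up to $2^B$ symbols, the best coefficient of $d\log T$ has order $B/\log(2K/B)$ (Theorem 2).
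3. **Standard bundling.** For fixed $B\ge2$, the AND rule has regret $\Theta(\sqrt{dT\log T})$. This holds whether decoded blocks count individually or one failure voids the bundle (Section 6).

## 2 Related Works

**Link adaptation and contextual pricing.** With individual feedback, the model is contextual pricing with known noise, for which Xu & Wang (2021) obtained $O(d\log T)$ regret using the Online Newton Step of Hazan et al. (2007). Wiesmayr et al. (2025) and Maggi et al. (2026) estimate SINR online from acknowledgements. The AND of two threshold bits also occurs in noiseless contextual bilateral trade (Cosson et al., 2026). We know of no earlier minimax analysis of general ACK/NACK compression.

**Uninformative optimal actions.** It is known that an uninformative optimal action can force $\sqrt T$ regret; see Broder & Rusmevichientong (2012) for pricing and Ziemann & Sandberg (2021) for control. For pricing with unknown contextual elasticity, Xu & Wang (2024) prove bounds $O(\sqrt{dT\log T})$ and $\Omega(\sqrt{dT})$. Our lower bound combines this mechanism with a multistage construction in the spirit of Li et al. (2019), which supplies the matching logarithm. Classifying games by observability is the theme of partial monitoring (Bartók et al., 2014; Kirschner et al., 2020). Those finite and linear classifications do not cover our model.

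**Estimation under communication constraints.** Barnes et al. (2020) bound the trace of the Fisher information in a $K$-ary message by $O(\log K)$ when scores are sub-Gaussian. Here that bounds the least eigenvalue by $O(\log K/B)$. Lemma 3 improves the worst-case eigenvalue to the sharp order $\log(2K/B)/B$. Obstructions for encoders without shared randomness appear in Acharya & Sun (2019) and Acharya et al. (2020), and our elementary rank count for $K\le B$ is of that kind.

**Second-order estimation.** Our Newton recursion and its confidence bound follow Zhang et al. (2016). Probing when a context has large leverage is borrowed from selective sampling (Cesa-Bianchi et al., 2009).

## 3 Problem Formulation

**Problem setting.** There are $T$ rounds of $B$ blocks each. In round $t$ the scheduler sees a context matrix $X_t\in\mathbb R^{B\times d}$ and selects rates $\rho_t\in[0,\rho_{\max}]^B$. With $\mu_t=X_t\theta^*$, the outcome of block $b$ is
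$$a_{t,b}=\mathbb I\{\rho_{t,b}\le\mu_{t,b}+N_{t,b}\}.$$
The $N_{t,b}$ are i.i.d. with known CDF $F$ and density $f$. Write $S=1-F$ and $h=f/S$, and let $|\cdot|$ be the Euclidean norm. Contexts may depend on $\theta^*$ and on earlier rounds.

**Assumption 1 (Noise).** The density $f$ is positive and $C^2$, and $(\log f)''<0$ on $\mathbb R$.

**Assumption 2 (Bounds and interior rates).** We have $|\theta^*|\le R$, and the rows of $X_t$ have norm at most one. All $\mu_{t,b}$ lie in a known closed interval $\mathcal I\subset(-R,R)$ of positive length, and $\rho_{\max}h(\rho_{\max}-\mu)>1$ on $\mathcal I$.

Assumption 1 is stronger than SOLA's curvature condition, but it includes SOLA's Gaussian, Gumbel and logistic examples. Positive constants $c,C$ depend only on $(F,\rho_{\max},\mathcal I,R)$ and may change between lines. A subscript $B$ or $W$ marks additional dependence.

**Objective: effective throughput.** A block earns $\Gamma(\rho,\mu)=\rho S(\rho-\mu)$ in expectation, and $\partial_\rho\Gamma=S\cdot(1-\rho h)$. Assumption 1 gives
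$$f(\omega)=\int_\omega^\infty-(\log f)'f>-(\log f)'(\omega)S(\omega),$$
which says that $h'>0$. So the optimal rate $\rho^*(\mu)$ is the unique solution of $\rho h(\rho-\mu)=1$. It is interior, and its derivative is $\rho h'/(h+\rho h')\in(0,1)$.

Apply $\rho^*$ coordinatewise to vectors, and put
$$r(\rho,\mu)=\sum_b\big[\Gamma(\rho^*(\mu_b),\mu_b)-\Gamma(\rho_b,\mu_b)\big].$$
Since $S$ and $h+\rho h'$ are continuous and positive, compactness gives, for $\mu,\mu'\in\mathcal I^B$,
$$c|\rho-\rho^*(\mu)|^2\le r(\rho,\mu)\le C|\rho-\rho^*(\mu)|^2,\qquad c|\mu-\mu'|\le|\rho^*(\mu)-\rho^*(\mu')|\le C|\mu-\mu'|.\tag{1}$$
The oracle's success probability $p^*(\mu)=S(\rho^*(\mu)-\mu)$ is strictly increasing. Its range $\mathcal P=p^*(\mathcal I)$ is therefore a closed interval of positive length inside $(0,1)$.

**Report rules.** A rule is a known stochastic map $W(y\mid a)$ from $\{0,1\}^B$ to at most $K$ symbols. The scheduler's only feedback is $Y_t\sim W(\cdot\mid a_t)$. If the blocks succeed with probabilities $p$, the report has law
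$$P_y(p)=\sum_aW(y\mid a)\prod_bp_b^{a_b}(1-p_b)^{1-a_b}.$$
Discard unused symbols, so that each $P_y$ is a multilinear polynomial that is positive on $(0,1)^B$. Define the Fisher matrix and its worst eigenvalue by
$$J(p)=\sum_y\frac{\nabla P_y(p)\nabla P_y(p)^\top}{P_y(p)},\qquad\lambda(W)=\min_{p\in\mathcal P^B}\lambda_{\min}(J(p)).$$
A rule is:

- *regular* if $\lambda(W)>0$;
- *blind* if, for some block $b$, no $P_y$ depends on $p_b$;
- *singular* otherwise.

**Regret formulation.** Let $\mathrm{Reg}^*_T(W)$ be the infimum over randomized schedulers of the supremum, over $\theta^*$ and contexts, of $\mathbb E\sum_tr(\rho_t,\mu_t)$. The horizon is known.

## 4 Algorithm: Newton Steps from Report Scores

The likelihood of a report need not be log-concave, so we replace its gradient by another statistic.

**Experiments.** An *experiment* at a prediction $m\in\mathcal I^B$ selects rates, possibly at random, and computes a *score* $\psi\in\mathbb R^B$ from the rates and the report. It is *valid at* $\mu$ if
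$$\mathbb E_\mu[\psi]^\top(m-\mu)\ge|m-\mu|^2.\tag{2}$$
Lemma 5 provides two experiments. The *probe* is valid everywhere but uses poor rates. The *greedy* experiment uses the rates $\rho^*(m)$ and is valid when $|m-\mu|_\infty\le2\delta_W$.

> **Algorithm 1: one estimator step**
>
> **State:** $(\theta,A)$, initially $(0,\nu I_d)$.
>
> **Input:** $X$ and a closed convex set $\mathcal C\subseteq\{\theta':X\theta'\in\mathcal I^B\}$, by default this whole set.
>
> 1. Let $\tilde\theta$ be the $A$-norm projection of $\theta$ onto $\mathcal C$, and set $m=X\tilde\theta$.
> 2. Run an experiment at $m$ and obtain $\psi$.
> 3. Set $A\leftarrow A+X^\top X$, then $\theta\leftarrow\tilde\theta-A^{-1}X^\top\psi$.

**Singular rules.** Take $\nu=1$ and $\varepsilon=\sqrt{d\log T/T}$. With probability $\varepsilon$, run the probe and divide its score by $\varepsilon$. Otherwise transmit at $\rho^*(m)$ and set $\psi=0$.

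**Regular rules.** Distant channels may produce the same report law even under a regular rule. We therefore keep two estimators and fix a small constant $\xi=\xi_W\le1$.

- The *coarse* estimator $(\theta,A)$ has $\nu=d+\log T$. If some row $x$ of $X_t$ has $\|x\|^2_{A^{-1}}>\xi/\nu$, this estimator takes a step with the probe.
- Otherwise the *fine* estimator, whose regularizer is 1, takes a greedy step with
$$\mathcal C=\{\theta':X_t\theta'\in\mathcal I^B,\ |X_t(\theta'-\theta)|_\infty\le\delta_W\}.$$
If this set is empty, use any rates and skip the update.

**Two explicit rules.** The following rules need only one estimator and no probes (Appendix D).

- The *pointer rule* draws a uniform block. It reports the block's index if that block failed, and OK otherwise. It has $B+1$ symbols.
- The *group rule* partitions the blocks into $g=\lceil B/k\rceil$ groups of size at most $k$. It draws a uniform group and reports the group's index and outcomes. It has at most $g2^k$ symbols.

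## 5 Theoretical Analysis

Throughout this section, Assumptions 1 and 2 hold, $d\ge2$, and $T\ge\max\{d^4,T_0\}$. The threshold $T_0$ depends only on $B$ and $(F,\rho_{\max},\mathcal I,R)$.

**Theorem 1 (Classification of fixed report rules).**

1. *If $W$ is regular, then* $c_Wd\log T\le\mathrm{Reg}_T^*(W)\le C_W(d\log T+d^2)$.
2. *If $W$ is singular, then* $c_B\sqrt{dT\log T}\le\mathrm{Reg}_T^*(W)\le C_W\sqrt{dT\log T}$.
3. *If $W$ is blind, then* $cT\le\mathrm{Reg}_T^*(W)\le CBT$.

**Theorem 2 (The best fixed rule with $K$ symbols).** *Let $\mathrm{Reg}_T^*(B,K)$ be the infimum of $\mathrm{Reg}_T^*(W)$ over rules with at most $K$ symbols. If $2\le K\le B$, then*
$$c_B\sqrt{dT\log T}\le\mathrm{Reg}_T^*(B,K)\le C_B\sqrt{dT\log T}.$$
*If $B+1\le K\le2^B$, then*
$$c\,\frac{B\,d\log T}{\log(2K/B)}\le\mathrm{Reg}_T^*(B,K)\le C\,\frac{B\,d\log T}{\log(2K/B)}.$$

Thus a report of $\log_2B+k$ bits, for $1\le k\le B-\log_2B$, has coefficient of order $B/k$. No rule recovers the $\log_2B$ bits that the group rule spends on addressing.

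The proofs have three ingredients. The first limits the information in any rule.

**Lemma 3 (Information bound).** *If $K\le B$, then $\lambda(W)=0$. If $K>B$, then $\lambda(W)\le C\log(2K/B)/B$.*

Fewer than $B/2$ symbols have probability above $2/B$, so rarer symbols must account for at least half of the directions. We introduce a truncated entropy whose Laplacian measures the information in those rare symbols and whose range is only $O(\log(2K/B))$. Integrating the Laplacian, as in de Bruijn's identity, gives the lemma.

The second ingredient converts information into regret.

**Lemma 4 (Regret lower bound).** *For every rule, with the convention $1/0=\infty$,*
$$\mathrm{Reg}_T^*(W)\ge\min\left\{\frac{c\,d\log T}{\lambda(W)},\ c_B\sqrt{dT\log T}\right\}.$$
*The hard parameter and contexts are fixed before the first round.*

The third shows that any rule which depends on every block can be decoded by varying the rates.

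**Lemma 5 (Scores).** *For every $m\in\mathcal I^B$, the following experiments exist, with $|\psi|\le G$ for a constant $G=G_W$.*

1. *If $W$ is not blind, there is a probe that is valid at every $\mu\in\mathcal I^B$.*
2. *If $W$ is regular, there is an experiment with rates $\rho^*(m)$ that is valid at every $\mu\in\mathcal I^B$ with $|m-\mu|_\infty\le2\delta_W$, where $\delta_W>0$.*

Appendices A–C prove the lemmas, and Appendix D proves the theorems.

## 6 Examples

Let $B\ge2$.

| Report | Symbols | Class |
|---|---|---|
| AND of the outcomes | $2$ | singular |
| Number of ACKs | $B+1$ | singular |
| $(a_1+a_2,a_3,\dots,a_B)$ | $3\cdot2^{B-2}$ | singular |
| Index of the first NACK, or OK | $B+1$ | regular |
| Outcome of block 1 only | $2$ | blind |

The first three rules depend on every block and are symmetric in blocks 1 and 2. Hence $e_1-e_2\in\ker J(p)$ whenever $p_1=p_2$. For the fourth rule, the probabilities $P_j=(1-p_j)\prod_{i<j}p_i$ have a triangular Jacobian with nonzero diagonal. Counting failures and locating the first failure therefore use the same number of symbols but have different regret rates.

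**SOLA under bundling.** Take $B=2$, $d=1$, contexts $+1$ and $-1$, and $\theta^*\ne0$ with $\pm\theta^*\in\mathcal I$. Start SOLA at zero and give it the exact likelihood of the AND bit. Its two rates coincide, so the ACK probability $S(\rho-\theta)S(\rho+\theta)$ is even in $\theta$. Every gradient vanishes, the estimate never moves, and regret is linear.

**All-or-nothing bundles.** A bundled NACK may cause every block to be resent. The following objective reflects this, and it has the same regret rate (Appendix E).

**Proposition 6.** *Under the conditions of Section 5, let $B\ge2$, use the AND rule, and let a round earn $(\sum_b\rho_b)\prod_ba_b$. The minimax regret against the oracle for this objective lies between $c_B\sqrt{dT\log T}$ and $C_B\sqrt{dT\log T}$.*

## 7 Discussions

SOLA's logarithmic growth in $T$ survives compression exactly when the report law has full rank at every oracle operating point.

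**Changing the rule over time.** A publicly known schedule of rules with $K\le B$ still has regret at least $c_B\sqrt{dT\log T}$. The constants in Appendix B are uniform in the rule, so that proof applies with a separate kernel direction in each round. Shared randomness that is independent of the contexts does help. If it supplies the group index, the group rule needs only $k$ bits and keeps its bound from Appendix D. One bit per bundle then gives regret $O(Bd\log T+B^2)$.

**Limitations and Extensions.** We do not determine the dependence on $B$ in the singular class, or whether the additive $d^2$ in Theorem 1(1) is necessary. The explicit rules of Theorem 2 have no such term. Correlated fading within a bundle, HARQ combining and finite MCS tables are not covered.

Strict log-concavity cannot simply be dropped. If $f$ is constant on the relevant range, reporting a random block's outcome without its index reveals only $\sum_b\mu_b$. Regret is then linear for $B\ge2$, although the rule is not blind.

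## References

3GPP. TS 36.213, *E-UTRA physical layer procedures*; TS 38.213, *NR physical layer procedures for control*.

J. Acharya, C. Canonne, and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, 2020.

J. Acharya and Z. Sun. Communication complexity in locally private distribution estimation and heavy hitters. *ICML*, 2019.

Anonymous. SOLA: Second-order link adaptation from ACK/NACK feedback. Submitted to *ICLR*, 2027.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.

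N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. *ICML*, 2009.

R. Cosson, F. Fusco, A. Gupta, S. Leonardi, R. Paes Leme, and M. Russo. Contextual online bilateral trade. arXiv:2602.12903, 2026.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

J. Kirschner, T. Lattimore, and A. Krause. Information directed sampling for linear partial monitoring. *COLT*, 2020.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

L. Maggi, B. Bonev, R. Wiesmayr, S. Cammerer, and A. Keller. SINR estimation under limited feedback via online convex optimization. arXiv:2603.02061, 2026.

R. Wiesmayr, L. Maggi, S. Cammerer, J. Hoydis, F. Aït Aoudia, and A. Keller. SALAD: Self-adaptive link adaptation. arXiv:2510.05784, 2025.

J. Xu and Y.-X. Wang. Logarithmic regret in feature-based dynamic pricing. *NeurIPS*, 2021.

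J. Xu and Y.-X. Wang. Pricing with contextual elasticity and heteroscedastic valuation. *ICML*, 2024.

L. Zhang, T. Yang, R. Jin, Y. Xiao, and Z.-H. Zhou. Online stochastic linear optimization under one-bit feedback. *ICML*, 2016.

I. Ziemann and H. Sandberg. On uninformative optimal policies in adaptive LQR with unknown B-matrix. *L4DC*, 2021.

# Appendix: Proofs

## A Proof of the Information Bound (Lemma 3)

Since $\sum_y\nabla P_y=0$, the rank of $J$ is at most $K-1$. This proves the first claim. Now let $K>B$ and $\tau=2/B$.

**Step 1: a truncated entropy.** Define
$$\eta(u)=u\log(1+\tau/u)+\tau\log(1+u/\tau),\qquad H(p)=\sum_y\eta(P_y(p)).$$
Then $\eta\ge0$, $\eta(0)=0$ and $\eta''(u)=-\tau/(u(u+\tau))$. Jensen's inequality gives
$$0\le H\le K\eta(1/K)\le1+\log(1+2K/B)\le4\log(2K/B).\tag{3}$$

**Step 2: its Laplacian.** Each $P_y$ is affine in $p_b$, so
$$q_b(p):=-\partial_b^2H(p)=\sum_y\frac{\tau\,(\partial_bP_y)^2}{P_y(P_y+\tau)}\ge0.$$
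Fix $p\in\mathcal P^B$. Fewer than $B/2$ symbols have $P_y>\tau$. Choose at least $B/2$ orthonormal vectors $u_i$ that are orthogonal to the gradients of these symbols. Then
$$\sum_bq_b(p)\ge\frac12\sum_{y:P_y\le\tau}\frac{|\nabla P_y|^2}{P_y}\ge\frac12\sum_iu_i^\top J(p)u_i\ge\frac{B\lambda(W)}4.\tag{4}$$

**Step 3: moving one coordinate.** Write $\mathcal P=[p_-,p_+]$ and
$$\Lambda=\max\{p_+/p_-,\ (1-p_-)/(1-p_+)\}.$$
Each $P_y$ is a nonnegative combination of $p_b$ and $1-p_b$. Moving $p_b$ within $\mathcal P$ therefore changes $P_y$ by a factor of at most $\Lambda$. It leaves $\partial_bP_y$ unchanged, so it changes $q_b$ by a factor of at most $\Lambda^2$.

**Step 4: integration.** Let $p_0$ and $s_0$ be the midpoint and half-length of $\mathcal P$. For a uniform $\sigma\in\{\pm1\}^B$, put $\varphi(s)=\mathbb EH(p_0\mathbf 1+s\sigma)$. Averaging $\sigma_b\partial_bH$ over $\sigma_b$ gives
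$$-\varphi'(s)=\frac12\sum_b\mathbb E\int_{-s}^sq_b(p^{b,t})\,dt,$$
where $p^{b,t}$ is $p_0\mathbf 1+s\sigma$ with coordinate $b$ replaced by $p_0+t$. By Step 3 and (4), for $0\le s\le s_0$,
$$-\varphi'(s)\ge\frac s{\Lambda^2}\,\mathbb E\sum_bq_b(p_0\mathbf 1+s\sigma)\ge\frac{sB\lambda(W)}{4\Lambda^2}.$$
Integrating and using (3) yields
$$\lambda(W)\le\frac{32\Lambda^2}{s_0^2}\cdot\frac{\log(2K/B)}B.\qquad\square$$

## B Proof of the Regret Lower Bound (Lemma 4)

Write $\lambda=\lambda(W)$ and $\Phi(\mu)=\mathrm{diag}\big(f(\rho^*(\mu_b)-\mu_b)\big)$. Choose $\mu^\circ\in\mathcal I^B$ and a unit vector $u$ with $u^\top J(p^\circ)u=\lambda$, where $p^\circ=p^*(\mu^\circ)$. Let $v$ be the unit vector with $\Phi(\mu^\circ)v=\kappa u$ and $\kappa>0$. Note that $\kappa\le\sup f$.

**Step 1: information in one report.** Fix rates $\rho$ and means $\mu,\mu+sv\in\mathcal I^B$. Put
$$D=|\rho-\rho^*(\mu^\circ)|+|\mu-\mu^\circ|+|s|.$$
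We claim that the two report laws satisfy
$$\mathrm{KL}\le s^2(C\lambda+C_BD^2).\tag{5}$$

Let $\bar W_y=\sum_aW(y\mid a)$, so that $\sum_y\bar W_y=2^B$. All attainable success probabilities lie in a fixed compact subinterval of $(0,1)$. Hence $P_y$, viewed as a function of $(\rho,\mu)$, is at least $c_B\bar W_y$. Its first and second derivatives are at most $C_B\bar W_y$ in absolute value.

At $(\rho^*(\mu^\circ),\mu^\circ)$, the derivative of $P_y$ in the mean along $v$ is $\kappa u^\top\nabla P_y(p^\circ)$. So the two probabilities of $y$ differ by at most
$$|s|\big(\kappa|u^\top\nabla P_y(p^\circ)|+C_BD\bar W_y\big).$$
If $D$ is below a small constant depending on $B$, both probabilities are at least $P_y(p^\circ)/2$, and $\mathrm{KL}\le\chi^2$ gives (5). Otherwise, (5) follows from the general bound $\chi^2\le C_Bs^2$.

**Step 2: the instances.** Set
$$\ell=\Big\lfloor\frac{\log_2T}{20}\Big\rfloor,\quad N=(d-1)\ell,\quad n=\Big\lfloor\frac TN\Big\rfloor,\quad w^2=\min\Big\{\frac{c_1}{\lambda n},\frac{c_2}{\sqrt n}\Big\}.$$
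The small constants $c_1,c_2\le1$ are chosen below, and only $c_2$ depends on $B$. Since $d\le T^{1/4}$,
$$w2^\ell\sqrt d\le CT^{-1/80}(\log T)^{1/4}\longrightarrow0.\tag{6}$$

Fix $R'$ with $\max_{\mu\in\mathcal I}|\mu|<R'<R$, and let $R''=\sqrt{R^2-R'^2}$. Index the coordinates from 0. For independent uniform bits $z_{jk}$, put
$$\theta_0^*=R',\qquad\theta_j^*=\frac{R''}{\sqrt d}\sum_{k=1}^\ell z_{jk}2^{-k}\quad(1\le j<d).$$
Then $|\theta^*|\le R$. Choose $\bar\mu\in\mathcal I^B$ with $|\bar\mu-\mu^\circ|_\infty\le2w$ and with every coordinate at least $2w$ from the endpoints of $\mathcal I$.

Run $N$ epochs $(j,k)$ of $n$ rounds each, in lexicographic order. In epoch $(j,k)$, block $b$ has context
$$x_b=\frac1{R'}\Big(\bar\mu_b-v_bw\sum_{i<k}z_{ji}2^{k-i}\Big)e_0+\frac{w2^k\sqrt d}{R''}\,v_be_j.$$
By (6), $|x_b|\le1$ for $T\ge T_0$. The first term cancels the earlier digits of $\theta_j^*$, so the mean vector is
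$$\mu=\bar\mu+wv\sum_{i\ge k}z_{ji}2^{k-i}\in\mathcal I^B.\tag{7}$$
Any remaining rounds use $x_b=\bar\mu_be_0/R'$.

**Step 3: information about one digit.** Fix a scheduler, and let $\mathcal R_{jk}$ be its expected regret in epoch $(j,k)$, averaged over $z$. Fix all bits except $z_{jk}$, and compare the two laws of the history through the end of that epoch.

The contexts agree up to this time. By (7), the means differ only in epochs $(j,i)$ with $i\le k$, where they differ by $w2^{i-k}v$. All means are within $C_Bw$ of $\mu^\circ$, so (1) gives $D^2\le C_B(r(\rho,\mu)+w^2)$.

Apply (5) and the chain rule, then average over the other bits. Conditioning on $z_{jk}=0$ at most doubles an expected regret. Thus, for small enough $c_1$ and $c_2$,
$$\overline{\mathrm{KL}}_{jk}\le\sum_{i\le k}4^{i-k}w^2\big(C\lambda n+C_Bw^2n+C_B\mathcal R_{ji}\big)\le\frac12+C_Bw^2\sum_{i\le k}4^{i-k}\mathcal R_{ji}.$$

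**Step 4: regret.** In epoch $(j,k)$, the two mean vectors are at distance $w$. By (1), the two regrets of any rate vector sum to at least $cw^2$. Their expectations under the respective laws therefore sum to at least $cw^2(1-\mathrm{TV})$ in each round.

Pinsker's inequality gives $\mathrm{TV}\le\frac14+\frac12\mathrm{KL}$. Hence, for some $c_3>0$ independent of $B$,
$$\mathcal R_{jk}\ge c_3nw^2\Big(\frac12-C_Bw^2\sum_{i\le k}4^{i-k}\mathcal R_{ji}\Big).$$
Summing over epochs, the total $\mathcal R=\sum_{j,k}\mathcal R_{jk}$ satisfies
$$\mathcal R\ge\tfrac12c_3Nnw^2-2c_3C_Bnw^4\,\mathcal R.$$
Since $nw^4\le c_2^2$, we can choose $c_2$ so that the last coefficient is at most one. Then
$$\mathcal R\ge\frac{c_3}4\min\Big\{\frac{c_1N}\lambda,\ c_2N\sqrt n\Big\}.$$
Finally, $N\ge cd\log T$ and $N\sqrt n\ge\sqrt{NT/2}$. Some choice of $z$ has at least the average regret. $\square$

## C Construction of the Scores (Lemma 5)

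**The probe.** We use the three rates $\varrho_i=i\rho_{\max}/2$, $i=0,1,2$. For a scalar $\mu$, define
$$\pi_i(\mu)=\int_{\varrho_{i-1}}^{\varrho_i}f(\varrho-\mu)\,d\varrho\quad(i=1,2),\qquad Q=\pi_2/\pi_1.$$
The derivative $(\log\pi_i)'(\mu)$ is a weighted average of $-(\log f)'(\varrho-\mu)$ over $[\varrho_{i-1},\varrho_i]$. This function is strictly increasing in $\varrho$, so $Q'>0$. By compactness, $Q'\ge c$ on $\mathcal I$.

Consider the weight vectors $\alpha=(1,-1,0)$ and $\beta(m)=Q(m)\alpha-(0,1,-1)$, indexed by $i=0,1,2$. Both sum to zero, and
$$\sum_i\alpha_iS(\varrho_i-\mu)=\pi_1(\mu),\qquad\sum_i\beta_i(m)S(\varrho_i-\mu)=\pi_1(\mu)\big(Q(m)-Q(\mu)\big).$$

For each block $b$, choose a symbol $y_b$ whose polynomial depends on $p_b$. Among the nonzero monomials of $P_{y_b}$ that contain $p_b$, choose one that is maximal under inclusion, say $\gamma_b\prod_{j\in M_b}p_j$.

Draw $i_1,\dots,i_B$ independently and uniformly from $\{0,1,2\}$, and send block $j$ at rate $\varrho_{i_j}$. Set
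$$\psi_b=\frac{3^{\#M_b}}{\gamma_b}\,\mathbb I\{Y=y_b\}\,\beta_{i_b}(m_b)\prod_{j\in M_b\setminus\{b\}}\alpha_{i_j}.$$
To compute the mean, expand $P_{y_b}$ in monomials. A monomial that omits some $j\in M_b$ contributes zero, because the weights for $i_j$ sum to zero. By maximality, only the chosen monomial remains. Therefore
$$\mathbb E_\mu\psi_b=\big(Q(m_b)-Q(\mu_b)\big)\prod_{j\in M_b}\pi_1(\mu_j).$$
It follows that $(m_b-\mu_b)\mathbb E_\mu\psi_b\ge c_B(m_b-\mu_b)^2$. A constant multiple of $\psi$ is bounded and satisfies (2).

**The greedy experiment.** Use the rates $\rho^*(m)$, put $p=p^*(m)$, and set
$$\psi=-2\,\Phi(m)^{-1}J(p)^{-1}\nabla\log P_Y(p).$$
Regularity bounds this uniformly in $m$. With $m$ fixed, the map $\mu\mapsto\mathbb E_\mu\psi$ vanishes at $\mu=m$, since $\sum_y\nabla P_y=0$. Its Jacobian there is $-2\Phi^{-1}J^{-1}J\Phi=-2I_B$, and its second derivatives are bounded by $C_W$. Thus
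$$|\mathbb E_\mu\psi-2(m-\mu)|\le C_W|m-\mu|^2,$$
which gives (2) for small enough $\delta_W$. $\square$

## D Proofs of the Main Theorems (Theorems 1 and 2)

**Step 1: the Newton inequality.** Consider a step of Algorithm 1 with $\theta^*\in\mathcal C$, and mark updated quantities by $+$. Put
$$V=\|\theta-\theta^*\|_A^2,\qquad\Delta=m-\mu,\qquad L=X(A^+)^{-1}X^\top.$$
The projection does not increase $V$. Expanding the square then gives
$$V^+\le V+|\Delta|^2-2\psi^\top\Delta+\psi^\top L\psi.\tag{8}$$
Initially $V\le\nu R^2$. Also $\operatorname{tr}L=\operatorname{tr}(I_d-(A^+)^{-1}A)\le\log(\det A^+/\det A)$. Over $N$ steps,
$$\sum\operatorname{tr}L\le\log\frac{\det A}{\nu^d}\le d\log\Big(1+\frac{NB}{d\nu}\Big).\tag{9}$$
By (1), transmitting at $\rho^*(m)$ costs at most $C|\Delta|^2$. Any round costs at most $B\rho_{\max}$.

**Step 2: singular rules.** The importance-weighted experiment is valid, and $\mathbb E\,\psi^\top L\psi\le(G^2/\varepsilon)\operatorname{tr}L$. Summing (8) gives
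$$\mathbb E\sum_t|\Delta_t|^2\le R^2+\frac{G^2}\varepsilon\,d\log(1+BT).$$
Probes cost at most $B\rho_{\max}\varepsilon T$ in expectation. With the stated $\varepsilon$, the total regret is at most $C_W\sqrt{dT\log T}$.

**Step 3: regular rules.** Suppose the coarse estimator has taken $N$ steps, and put $u=NB/(d\nu)$. Each step increased $\log\det A$ by at least $\log(1+\xi/\nu)\ge\xi/(2\nu)$. By (9),
$$\frac{u\xi}{2B}\le\log(1+u)\le\sqrt u.$$
Hence $u\le4B^2/\xi^2$, and there are at most $4Bd\nu/\xi^2$ probes.

Let $Z$ be the running sum of $2(\mathbb E\psi-\psi)^\top\Delta$ over coarse steps, with expectations conditional on the past and the current context. Each increment has mean zero and lies in an interval of length $4G|\Delta|$. By Hoeffding's lemma, $\exp\big((Z-\sum|\Delta|^2)/(2G^2)\big)$ is a supermartingale. With probability at least $1-1/T$, Ville's inequality therefore gives $Z\le\sum|\Delta|^2+2G^2\log T$ at all times.

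On this event, (2), (8), (9) and $\nu=d+\log T$ imply
$$V\le\nu\big[R^2+2G^2+G^2\log(1+4B^2/\xi^2)\big].\tag{10}$$
Choose $\xi$ so small that $\xi$ times the bracket is at most $\delta_W^2$. While (10) holds, every row in a round without a probe satisfies
$$|x^\top(\theta-\theta^*)|^2\le V\xi/\nu\le\delta_W^2.$$
So $\theta^*\in\mathcal C$, the fine prediction has $|\Delta|_\infty\le2\delta_W$, and the greedy experiment is valid.

Sum (8) for the fine estimator up to the stopping time at which (10) first fails. This bounds its $\mathbb E\sum|\Delta|^2$ by $R^2+G^2d\log(1+BT)$. Later rounds contribute at most $B\rho_{\max}$ to the expected regret. Adding the probes gives $C_W(d\log T+d^2)$.

**Step 4: the explicit rules.** Always transmit at $\rho=\rho^*(m)$. Let $\hat p_b=S(\rho_b-m_b)$, $p_b=S(\rho_b-\mu_b)$ and $e=\hat p-p$. Then $e^\top\Delta\ge c|\Delta|^2$ and $|e|\le C|\Delta|$.

For the group rule, take
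$$\psi_b=g\,\mathbb I\{b\text{ is in the reported group}\}\,(\hat p_b-a_b).$$
Its mean is $e$. The matrix $\mathbb E\psi\psi^\top$ is block diagonal, and the block of a group $U$ is $g\big(\mathrm{diag}(p_b(1-p_b))_{b\in U}+e_Ue_U^\top\big)$.

For the pointer rule, put $g=B$ and $\psi_b=B\,\mathbb I\{Y=b\}-(1-\hat p_b)$. Its mean is also $e$, and its covariance is at most $BI_B$.

Since $\|L\|\le B/\nu$ and $g\le B$, in both cases
$$\mathbb E\,\psi^\top L\psi\le g\operatorname{tr}L+\frac{CB^2}\nu|\Delta|^2.$$
Rescale $\psi$ by a constant so that (2) holds. Choose $\nu=C'B^2$ with $C'\ge1$ large enough that the rescaled last term is at most $|\Delta|^2/2$. Then (8) and (9) bound the regret by
$$C\big(B^2+gd\log(1+T)\big).$$

If $B+1\le K<2B$, use the pointer rule. If $2B\le K\le2^B$, use the group rule with $k=\lfloor\log_2(K/B)\rfloor$, for which $1\le k\le B$ and $g2^k\le K$. In both cases $g\le CB/\log(2K/B)$. The term $B^2$ is absorbed when $T\ge T_0$.

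**Step 5: blind rules.** Suppose the rule ignores block $b$, and let $\mu_0$ be the midpoint of $\mathcal I$. With $R'$ as in Appendix B, give every block the context $\mu_0e_0/R'$, and add $\zeta e_1$ to that of block $b$. Take $\theta^*=R'e_0\pm\zeta e_1$. For a small constant $\zeta>0$, both instances satisfy Assumption 2.

The history has the same law under both signs. By (1), the two regrets sum to at least $c\zeta^4$ in every round, so regret is linear.

**Conclusion.** Steps 2, 3 and 5, together with Lemma 4, prove Theorem 1.

For Theorem 2 with $K\le B$, Lemmas 3 and 4 give the lower bound uniformly in $W$. Step 2 applied to the AND rule gives the upper bound.

For $K>B$, Step 4 gives the upper bound. Lemmas 3 and 4 give the lower bound
$$\min\Big\{\frac{cB\,d\log T}{\log(2K/B)},\ c_B\sqrt{dT\log T}\Big\}.$$
Since $d\le T^{1/4}$, the first term is the smaller one for $T\ge T_0$. $\square$

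## E All-or-Nothing Bundles (Proposition 6)

The logarithm of the expected reward is
$$U(\rho,\mu)=\log\sum_b\rho_b+\sum_b\log S(\rho_b-\mu_b).$$
It is strongly concave in $\rho$, because $h'\ge c$ on the relevant range. Let $\rho^\times(\mu)$ be its maximizer and $r^\times$ the regret of a round. The optimal reward lies between positive constants depending on $B$, and the rate set is bounded. Therefore
$$r^\times(\rho,\mu)\ge c_B|\rho-\rho^\times(\mu)|^2.\tag{11}$$

**Upper bound.** Put $\rho=\rho^\times(\mu)$ and $\rho'=\rho^\times(m)$. Strong concavity and the bounded mixed derivatives of $U$ give
$$c|\rho-\rho'|^2\le[U(\rho,\mu)-U(\rho',\mu)]+[U(\rho',m)-U(\rho,m)]\le C|\rho-\rho'|\,|\mu-m|.$$
Both brackets are nonnegative. Hence $\rho^\times$ is Lipschitz and $r^\times(\rho^\times(m),\mu)\le C_B|m-\mu|^2$. Step 2 of Appendix D now applies with $\rho^\times$ in place of $\rho^*$.

**Lower bound.** Let $\mu_0$ be the midpoint of $\mathcal I$, and take $\mu^\circ=\mu_0\mathbf 1$ and $v=(1,-1,0,\dots,0)/\sqrt2$. The equation $B\rho_0h(\rho_0-\mu_0)=1$ has a solution $\rho_0\in(0,\rho_{\max})$. The first-order conditions show that, for small $s$,
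$$\rho^\times(\mu^\circ+sv)=\rho_0\mathbf 1+sv.\tag{12}$$
By symmetry, the derivative of the AND law in the mean along $v$ vanishes at $(\rho_0\mathbf 1,\mu^\circ)$. So (5) holds with $\lambda=0$ and with $\rho_0\mathbf 1$ in place of $\rho^*(\mu^\circ)$.

Take $\bar\mu=\mu^\circ$ in Appendix B. All means then lie on the line in (12), and (11) and (12) supply the parts of (1) used in Steps 3 and 4 there. Those steps give regret at least $c_B\sqrt{dT\log T}$. $\square$
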